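# Polynomial-Time Computation of the Entropy of Gaussian Mixtures to Any Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a Gaussian mixture is an integral over the whole ambient space, and it is usually replaced by a closed-form surrogate or a Monte Carlo estimate. We study when it can be computed to high precision. For any fixed number of components, we give a deterministic algorithm that returns $t$ correct bits in time polynomial in $t$, the dimension, and the bit length of the parameters. No separation or conditioning is assumed. The same holds for any number of components whose natural parameters span an affine space of bounded dimension. The error of the standard entropy approximation is obtained to $t$ significant bits, however small it is. These results follow from a polynomial-time algorithm for integrating functions of a fixed number of quadratic polynomials. We also derive an exact formula for the entropy whose integrals have dimension smaller than the number of components. Finally, we prove that the unrestricted problem is #P-hard, and #W[1]-hard in the number of components.

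## 1 Introduction

The entropy of a mixture of $K$ Gaussians on $\mathbb R^m$ is needed in variational inference, experimental design and communication. A common surrogate adds the entropy of the weights to the average entropy of the components. Furuya et al. (2022) showed that it is accurate when the components are far apart. For equal covariances, they also reduced the true entropy to integrals of dimension $K-1$. They asked for approximations that work for overlapping components, and they limited their experiment to $K=2$ with equal covariances because reliable reference values were lacking.

Behind this is a basic question: can the entropy be computed in time polynomial in the dimension and in the number of digits, as a determinant can? When covariances differ, the components can differ in every direction, so no projection reduces the dimension. We prove the following.

- **(Main result: polynomial time)** The answer is yes for fixed $K$, and more generally for mixtures of bounded rank (Theorem 4.1). The result covers the derivatives of the entropy. It gives relative precision for the approximation error, the Bayes error, the total variation distance and the Kullback–Leibler divergence.
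- **(Integration over few quadrics)** The underlying algorithm integrates functions of boundedly many quadratic polynomials on $\mathbb R^m$ (Theorem 4.3). In particular, it computes the volume and Gaussian measure of sets defined by boundedly many quadratic inequalities (Corollary 4.4).
- **(Exact formula)** For arbitrary covariances, the approximation error is a sum of explicit integrals of dimension at most $K-1$ (Theorem 4.5). This yields a quadrature rule that does not depend on the dimension or the parameters, and an algorithm that is subexponential in $K$ at fixed precision (Theorem 4.7).
- **(Hardness)** Without a restriction on the rank, the problem is #P-hard even for identity covariances. The exponent in the running time must grow with $K$ unless FPT = #W[1] (Theorem 4.8).

## 2 Related work

Closed-form bounds and approximations were given by Huber et al. (2008), Kolchinsky and Tracey (2017), Furuya et al. (2022) and Lee (2026). Schemes with adjustable accuracy include the bounds of Moshksar and Khandani (2016), the series of Dahlke and Pacheco (2023) and Joudeh and Škorić (2025), and Gauss–Hermite quadrature (Shim, 2026). To our knowledge, none is known to run in time polynomial in the dimension and the number of digits for general covariances. Monte Carlo estimation needs on the order of $4^t$ samples for $t$ bits.

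Feasibility of a fixed number of quadratic equations can be decided in polynomial time (Barvinok, 1993; Grigoriev and Pasechnik, 2005). Corollary 4.4 is the counterpart for volume. The deterministic algorithms for Gaussian measure that follow from De et al. (2014) and Yao and Zhao (2025) are polynomial for each fixed accuracy $\varepsilon$. Bhattacharyya et al. (2025) approximate the total variation distance between two single Gaussians with polynomial dependence on $1/\varepsilon$. Our dependence is polynomial in $\log(1/\varepsilon)$. Lairez et al. (2019) compute the volume of a fixed semialgebraic set in time nearly linear in the precision. We need a bound that is also polynomial in the description of the set.

Several ingredients are classical. Fourier inversion for quadratic forms appears in Imhof (1961) and Barvinok and Rudelson (2022). Cutting a semialgebraic function into pieces with monotone derivatives is the method of Yomdin (1987) and Gromov (1987); see Binyamini and Novikov (2019) for polynomial bounds. Our exact formula combines Mellin inversion with the Hellinger transform (Le Cam, 1986), and its truncation uses approximate inclusion–exclusion (Linial and Nisan, 1990). The hardness proof uses the moment expansion of a divergence (Nielsen and Nock, 2014) and the encoding of formulas by weighted graphs (Valiant, 1979).

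## 3 Entropy of Gaussian mixtures and its approximation

Let $q=\sum_{k=1}^K\pi_kN_k$, where $N_k$ is the density of $\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^m$, each $\Sigma_k$ is positive definite, and the weights are positive with sum one. The entropy and its approximation are
$$H[q]=-\int q\log q,\qquad \widetilde H[q]=\sum_k\pi_k\Big(\tfrac12\log\det(2\pi e\Sigma_k)-\log\pi_k\Big).$$
With $a_k(w)=\pi_kN_k(w)$, the approximation error is
$$\mathcal E[q]:=\widetilde H[q]-H[q]=\int\eta(a(w))\,dw,\qquad \eta(a)=\sum_ka_k\log\frac{a_1+\dots+a_K}{a_k}.\tag{3.1}$$
The Bayes error for recovering the component from one sample is $P_e[q]=\int(q-\max_ka_k)$.

**Definition 3.1.** The *rank* of $q$ is the dimension of the affine span of the natural parameters $(\Sigma_k^{-1},\Sigma_k^{-1}\mu_k)$, $k\in[K]$.

The rank is at most $\min\{K-1,\,m(m+3)/2\}$. For equal covariances it is the affine dimension of the means. It can be small when both $K$ and $m$ are large, for example for centered components whose precision matrices are combinations of a few fixed matrices.

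In algorithmic statements the parameters are rational, and $L$ is their total bit length. Matrices are written in full, so $m,K\le L$. Separations and condition numbers may be exponential in $L$. To compute a number *to $t$ bits* means to output, deterministically, a rational within $2^{-t}$ of it. *Polynomial time* means $\mathrm{poly}(L+t)$ bit operations.

## 4 Computational analysis of the entropy

### 4.1 Bounded rank case

**Theorem 4.1.** *Fix $\rho$. For mixtures $q$ of rank at most $\rho$, the following can be computed to $t$ bits in polynomial time:*

1. *$H[q]$ and each of its first partial derivatives in the weights, means and covariances;*
2. *$\log\mathcal E[q]$ and $\log P_e[q]$, if $K\ge2$;*
3. *$\int|p-q|$ and $\int p\log(p/q)$, for any Gaussian mixture $p$ such that $(p+q)/2$ has rank at most $\rho$, and also their logarithms if $p\ne q$.*

Part 2 is stronger than an additive guarantee, because $\mathcal E[q]$ can be doubly exponentially small in $L$.

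The proof writes each integrand as a function of at most $\rho+3$ quadratic polynomials (Appendix A.3). We then apply a general integration theorem, for which we need the following notion.

**Definition 4.2.** A *description* of a function on a subset of $\mathbb R^d$ is a Boolean combination of polynomial sign conditions that defines its graph. The polynomials have integer coefficients and are written densely, so their degrees count toward the size.

A function $F:\mathbb R^d\to\mathbb R$, specified by an input of length $L$, is *tame* if the following hold on $[-2^c,2^c]^d$ for all integers $c,s\ge1$:

- $|F|$ and the Lipschitz constant of $F$ are at most $2^{\mathrm{poly}(L+c)}$;
- a description of a function uniformly within $2^{-s}$ of $F$ can be produced in time $\mathrm{poly}(L+c+s)$.

The polynomials and the algorithm here are the same for all inputs.

**Theorem 4.3.** *Fix $d$. Let the input specify rational polynomials $Q=(Q_1,\dots,Q_d)$ of degree at most two on $\mathbb R^m$ and a tame function $F$. Given $t$ and an integer $R\ge1$ with*
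$$\int_{|w|^2>R}|F(Q(w))|\,dw\le2^{-t-1},$$
*one can compute $\int_{\mathbb R^m}F(Q(w))\,dw$ to $t$ bits in time $\mathrm{poly}(L+t+\log R)$.*

Direct Fourier inversion gives an integral of fixed dimension, but its integrand can oscillate exponentially often. We first pass to projective space, which makes the characteristic function algebraic. We then show that semialgebraic functions in fixed dimension can be integrated in polynomial time. See Appendices A.1 and A.2.

**Corollary 4.4.** *Fix $d$. Let $A\subset\mathbb R^m$ be a Boolean combination of $d$ rational quadratic inequalities. Its measure under a given Gaussian, and its volume inside a given ball, can be computed to $t$ bits in polynomial time.*

No convexity is required.

### 4.2 General case

Let $S\subset[K]$ have $n\ge2$ elements. Consider vectors $z=(z_k)_{k\in S}$ with
$$z_k=\tfrac1n+\mathrm iy_k,\qquad y_k\in\mathbb R,\qquad\sum_{k\in S}y_k=0.$$
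We use any $n-1$ of the $y_k$ as coordinates. Put $\Lambda=\sum z_k\Sigma_k^{-1}$ and $\beta=\sum z_k\Sigma_k^{-1}\mu_k$. Gaussian integration gives
$$M_S(z):=\int\prod_{k\in S}a_k(w)^{z_k}dw=\frac{e^{\beta^\top\Lambda^{-1}\beta/2}}{\sqrt{\det\Lambda}}\prod_{k\in S}\left(\frac{\pi_k\,e^{-\mu_k^\top\Sigma_k^{-1}\mu_k/2}}{\sqrt{\det\Sigma_k}}\right)^{z_k}.$$
The eigenvalues of $\Lambda$ have positive real parts, and $\sqrt{\det\Lambda}$ is the product of their principal square roots.

**Theorem 4.5.** *For every Gaussian mixture,*
$$H[q]=\widetilde H[q]-\sum_{|S|\ge2}E_S,\qquad E_S=\frac1{(2\pi)^{|S|-1}}\int_{\mathbb R^{|S|-1}}M_S(z)\prod_{k\in S}\Gamma(-z_k)\,dy.$$
*Each $E_S$ is real with sign $(-1)^{|S|}$. The sum over $2\le|S|\le r$ is an upper bound on $\mathcal E[q]$ for even $r$ and a lower bound for odd $r$.*

The proof applies inclusion–exclusion and Mellin inversion to $\eta$ (Appendix A.4).

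**Remark 4.6.** For a pair of components,
$$E_{\{k,l\}}=\frac12\int_{\mathbb R}\frac{M_{\{k,l\}}(\frac12+\mathrm iy,\frac12-\mathrm iy)}{(y^2+\frac14)\cosh\pi y}\,dy.$$
The kernel has total mass $\eta(1,1)=2\log2$. Taking $r=2$ therefore gives
$$\mathcal E[q]\le2\log2\sum_{k<l}\sqrt{\pi_k\pi_l}\int\sqrt{N_kN_l}.$$
The separation-dependent upper bounds of Furuya et al. are obtained by estimating this same sum. Theorem 4.5 supplies all the higher-order corrections.

Write $B_n=\sum_{|S|=n}|E_S|$.

**Theorem 4.7.** *Let $K\ge2$ and $t\ge1$. The following hold for every mixture of $K$ Gaussians in every dimension.*

1. *There are $(K+t)^{O(K)}$ nodes $(S,z)$ and coefficients $\gamma_{S,z}$, depending only on $K$ and $t$, such that*
$$\Big|\mathcal E[q]-\sum\gamma_{S,z}M_S(z)\Big|\le2^{-t}.$$
*For fixed $K$, the number of nodes is $O(t^{2K-2})$.*
2. *There are $r=O(\sqrt{Kt})$ and rationals $c_2,\dots,c_r$, depending only on $K$ and $t$, such that $|\mathcal E[q]-\sum_{n=2}^rc_nB_n|\le2^{-t}\mathcal E[q]$.*
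3. *$H[q]$ can be computed to $t$ bits in time $(K+t)^{O(\min\{K,\sqrt{Kt}\})}\,\mathrm{poly}(L)$.*

The rule in part 1 is the trapezoidal rule. Each node costs one determinant and one linear solve. See Appendix A.5.

### 4.3 Hardness

**Theorem 4.8.** *Consider computing $H[q]$ to $t$ bits, with $t$ given in unary. Under Turing reductions, this problem is*

1. *#P-hard, even if every $\Sigma_k=I$ and every $\mu_k\in\{0,1\}^m$;*
2. *#W[1]-hard with parameter $K$, even if $\frac12I\preceq\Sigma_k\preceq2I$. More precisely, counting $k$-cliques reduces in polynomial time to instances with $K=k+2$.*

Thus Theorem 4.1 cannot extend to all mixtures unless FP = #P. Its running time cannot be improved to $f(\rho)\,\mathrm{poly}(L+t)$, with a fixed polynomial and computable $f$, unless FPT = #W[1]. The proof recovers high moments of a likelihood ratio from entropies (Appendix A.6).

## 5 Limitations and future work

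- Theorem 4.1 uses repeated quantifier elimination, so its exponent grows very rapidly with $\rho$. We do not know whether $(L+t)^{O(\rho)}$ is possible.
- The rule in Theorem 4.7 is the one suited to implementation for small $K$. We have not tested it numerically.
- Theorem 4.8 concerns high precision. Our results do not decide whether arbitrary mixtures admit a deterministic algorithm polynomial in $L$ and $1/\varepsilon$.

# Appendix

## A Proofs in Section 4

### A.1 Integration in fixed dimension

We use the following results from Basu et al. (2006, Chapters 13, 14 and 16). When the total number of variables is fixed, each of these tasks takes polynomial time:

- **(R1)** eliminating the quantifiers from a first-order formula over $\mathbb R$;
- **(R2)** listing the realizable sign conditions of a finite family of polynomials;
- **(R3)** finding quantifier-free formulas for the connected components of a semialgebraic set.

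We also use Thom's lemma. It says that, for a finite family of univariate polynomials closed under differentiation, each sign condition defines the empty set, a point or an open interval.

**Lemma A.1.** *Given $r\ge2$, one can compute in time $\mathrm{poly}(r)$ rational nodes $x_j\in(0,1)$ and weights $\omega_j$ such that*
$$\Big|\int_0^1f-\sum_j\omega_jf(x_j)\Big|\le3\cdot2^{-r}$$
*for every $C^r$ function $f:(0,1)\to[-1,1]$ with monotone $r$-th derivative.*

*Proof.* Let $x$ have distance $\Delta$ from $\{0,1\}$. By monotonicity, $|f^{(r)}|\ge|f^{(r)}(x)|$ throughout one side of $x$. An $r$-th finite difference with step $h<\Delta/r$ on that side equals $h^rf^{(r)}(x')$ for some $x'$ there. Its modulus is at most $2^r$. Hence $|f^{(r)}(x)|\le(2r/\Delta)^r$.

Discard the two end intervals of length $2^{-r}$. Cut each interval $[2^{-i-1},2^{-i}]$, $1\le i<r$, and its mirror image into 16 equal pieces. A piece of length $h$ has distance at least $16h$ from $\{0,1\}$. On it, interpolation at $r$ equally spaced points has error at most
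$$\Big(\frac{2r}{16h}\Big)^r\frac{h^r}{r!}\le(e/8)^r\le2^{-r}.$$
Integrating the interpolants gives the rule. ∎

**Lemma A.2.** *Fix $d$. Given a description of $f:[0,1]^d\to[-1,1]$, one can compute $\int f$ to $t$ bits in time polynomial in $t$ and the size of the description.*

*Proof.* We induct on $d$. For $d=0$, use bisection and (R1). For $d\ge1$, write the argument as $(x,y)\in[0,1]^{d-1}\times[0,1]$ and the value as $z$. Put $r=t+3$.

*Derivatives.* Let $\mathcal P$ consist of the polynomials in the description and all their $z$-derivatives. For $P\in\mathcal P$, set $\mathcal D=P_z\partial_y-P_y\partial_z$ and
$$G_{P,1}=-P_y,\qquad G_{P,j+1}=P_z\,\mathcal DG_{P,j}-(2j-1)G_{P,j}\,\mathcal DP_z.$$
Along a smooth branch $z=z(y)$ of $P=0$ with $P_z\ne0$, implicit differentiation gives $z^{(j)}=G_{P,j}/P_z^{2j-1}$. The degrees and coefficient lengths of the $G_{P,j}$ grow polynomially in $j$.

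*Partition.* By (R1), we can compute a family $\mathcal F\subset\mathbb Z[x,y]$ whose signs at $(x,y)$ determine

- whether $(x,y)\in[0,1]^{d-1}\times(0,1)$;
- whether $f(x,\cdot)$ is continuous at $y$;
- the signs of $P$ and $G_{P,r+1}$ at $(x,y,f(x,y))$, for all $P\in\mathcal P$.

Close $\mathcal F$ under $\partial_y$. By (R2), list the sign conditions $\sigma$ realized in $[0,1]^{d-1}\times(0,1)$. For each $x$, their fibers $I_\sigma(x)$ partition $(0,1)$ into points and open intervals, by Thom's lemma.

Suppose $I_\sigma(x)$ is an interval. A semialgebraic function of one variable has finitely many discontinuities, so $f(x,\cdot)$ is continuous on all of $I_\sigma(x)$. Fix $y$ in it. Some polynomial in the description vanishes at $(x,y,f(x,y))$ without vanishing identically in $z$. Otherwise all nearby values of $z$ would also satisfy the description.

Consequently, some $P\in\mathcal P$ has $P=0\ne P_z$ at this point. The same then holds along the graph over all of $I_\sigma(x)$, since the signs are constant. By the implicit function theorem, $f(x,\cdot)$ is smooth there. Its derivative of order $r+1$ has constant sign, possibly zero, so its $r$-th derivative is monotone.

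*Recursion.* Take the rule of Lemma A.1. If $I_\sigma(x)$ is an interval $(a,b)$, put
$$f_{\sigma,j}(x)=(b-a)\,f\big(x,a+x_j(b-a)\big).$$
Otherwise put $f_{\sigma,j}(x)=0$. Then $|f_{\sigma,j}|\le1$, and for every $x$,
$$\Big|\int_0^1f(x,y)\,dy-\sum_{\sigma,j}\omega_jf_{\sigma,j}(x)\Big|\le3\cdot2^{-r}<2^{-t-1}.$$
Each $f_{\sigma,j}$ is defined with a bounded number of quantifiers, so (R1) gives a description of polynomial size.

The sum of these functions may have exponential algebraic degree, so we do not form it. We integrate each term separately by the induction hypothesis. There are polynomially many terms, and polynomially many bits suffice for each. The recursion has fixed depth, so the total time is polynomial. ∎

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Call a number *moderate* if it is at most $2^{\mathrm{poly}(L+t+\log R)}$. After adding one coordinate to $Q$, we may assume $Q_1(w)=|w|^2$.

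*Step 1: projective coordinates.* Let $(g_0,g)$ be standard Gaussian in $\mathbb R\times\mathbb R^m$. The vector $Y=g/g_0$ has density $c_m(1+|w|^2)^{-(m+1)/2}$, where $c_m=\Gamma(\frac{m+1}2)\pi^{-(m+1)/2}$. Define
$$\Psi(u)=F(u)\,\min\{1,(R+1-u_1)_+\}\,(1+|u_1|)^{(m+1)/2}.$$
Then $c_m^{-1}\mathbb E\Psi(Q(Y))$ is within $2^{-t-1}$ of the desired integral. It remains to compute $\mathbb E\Psi(Q(Y))$ with an error that is the reciprocal of any prescribed moderate number.

Choose a centered cube $C$ of moderate side that contains $Q(w)+[-1,1]^d$ whenever $|w|^2\le R+2$. On $C$, both $|\Psi|$ and the Lipschitz constant of $\Psi$ are moderate.

*Step 2: reduction to signs.* For rational $\delta\in(0,1)$, the uniform density on $[-\delta,\delta]^d$ equals, almost everywhere,
$$\kappa_\delta(v)=\prod_j\frac{\operatorname{sgn}(v_j+\delta)-\operatorname{sgn}(v_j-\delta)}{4\delta}.$$
For every $w$, the numbers $\Psi(Q(w))$ and $\int_C\Psi(u)\kappa_\delta(Q(w)-u)\,du$ differ by at most $\delta$ times a moderate number. If $|w|^2\le R+2$, this follows from the Lipschitz bound. Otherwise both vanish. Fix $\delta$ so that this error is acceptable and $1/\delta$ is moderate.

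For $\sigma\in\{\pm1\}^d$, put
$$V_j=g_0^2\big(Q_j(Y)-u_j+\sigma_j\delta\big).$$
This is a homogeneous quadratic form in $(g_0,g)$. Multiplication by $g_0^2$ preserves signs, so it suffices to compute
$$(4\delta)^{-d}\sum_\sigma\Big(\prod_j\sigma_j\Big)\int_C\Psi(u)\,\mathbb E\prod_j\operatorname{sgn}V_j\;du.\tag{A.1}$$

*Step 3: Fourier representation.* For $T>1$, let
$$s_T(v)=\frac1{\pi\mathrm i}\int_{1/T\le|\xi|\le T}e^{\mathrm i\xi v}\,\frac{d\xi}\xi.$$
The usual estimates for the sine integral give $|s_T|\le2$ and
$$|s_T(v)-\operatorname{sgn}v|\le\min\Big\{3,\ \frac{2|v|}{\pi T}+\frac4{\pi T|v|}\Big\}\le3T^{-1/4}\big(|v|^{1/4}+|v|^{-1/4}\big).$$
Both numbers $\mathbb E\int_C|V_j|^{\pm1/4}du$ are moderate. For the negative power, integrate first in $u_j$ and use $\mathbb E|g_0|^{-1/2}<\infty$. Thus, for a moderate integer $T$, we may replace every sign in (A.1) by $s_T$.

By Fubini's theorem, each resulting integral is
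$$(\pi\mathrm i)^{-d}\int_C\int_{1/T\le|\xi_j|\le T}\frac{\Psi(u)\,\zeta(\xi,u)}{\xi_1\cdots\xi_d}\,d\xi\,du,\qquad\zeta(\xi,u)=\mathbb E\,e^{\mathrm i\sum_j\xi_jV_j}.\tag{A.2}$$

*Step 4: a description of $\zeta$.* Let $A(\xi,u)$ be the symmetric matrix of $\sum_j\xi_jV_j$. Since the form is homogeneous,
$$\zeta^2\det\big(I-2\mathrm iA(\xi,u)\big)=1.$$
The determinant is a polynomial of degree $O(m)$ in $2d$ variables. It can be computed in polynomial time by interpolation.

Regarding $\zeta$ as a complex unknown, the equation defines a real algebraic subset of $\mathbb R^{2d+2}$. This set is the disjoint union of the graphs of the continuous functions $\zeta$ and $-\zeta$ over $\mathbb R^{2d}$. These graphs are its two connected components. By (R3), we can describe the one that has value $1$ at $\xi=0$.

Now replace $F$ by a sufficiently accurate function from Definition 4.2. By (R1), the real and imaginary parts of the integrand in (A.2) have descriptions of polynomial size. They have moderate bounds, since $|\zeta|\le1$, and the domain has moderate size. Extend them by zero, rescale, and apply Lemma A.2 in dimension $2d$. ∎

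*Proof of Corollary 4.4.* For the volume, include the inequality defining the ball. Constant polynomials can be evaluated directly. The indicator of the set is then, almost everywhere, a multilinear polynomial in the indicators $\mathbf 1\{Q_j>0\}$ of nonconstant quadratics.

Replace each of these by $\min\{1,(Q_j/\varepsilon)_+\}$. The result lies in $[0,1]$ and changes only where some $|Q_j|\le\varepsilon$. Along some direction $e_i$ or $e_i+e_{i'}$, the first or second derivative of $Q_j$ is a nonzero rational constant. Integrating along that direction shows that $\{|Q_j|\le\varepsilon\}$ meets a ball of moderate radius in volume at most $\sqrt\varepsilon$ times a moderate number. The Gaussian mass outside a suitable such ball is negligible. Hence a moderate $1/\varepsilon$ suffices.

The new function is tame, with $\varepsilon$ counted in the input. For Gaussian measure, multiply it by the density. As shown in Appendix A.3, the density is a tame function of one more quadratic. Theorem 4.3 applies. ∎

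### A.3 Proof of Theorem 4.1

Put $\ell_k=\log(\pi_kN_k)$. Rational linear algebra gives $d\le\rho+1$ rational quadratics $Q_j$ such that each $\ell_k$ is an affine function of $Q$. The linear coefficients are rationals of polynomial length, and the constant terms are computable to $t$ bits in polynomial time. We regard $\ell_k$ also as a function on $\mathbb R^d$.

For an integer $b=\mathrm{poly}(L)$ and all $w\in\mathbb R^m$,
$$\ell_k\le\min\{b,\,2^b-2^{-b}|w|^2\},\qquad|\ell_k|+|\nabla\ell_k|\le2^b(1+|w|^2).\tag{A.3}$$
These bounds give the tail condition of Theorem 4.3, with $\log R=\mathrm{poly}(L+t)$, for every integrand below.

Sort the values as $\ell_{(1)}\ge\dots\ge\ell_{(K)}$, and put
$$v=\sum_{k\ge2}e^{\ell_{(k)}-\ell_{(1)}}\in[0,K],\qquad\psi(v)=(1+1/v)\log(1+v)\ge1,$$
with $\psi(0)=1$.

*Tameness.* Let $\lambda$ be an integer of polynomial length. Consider the functions
$$\ell_{(k)},\qquad e^{\min\{0,\ell_k-\lambda\}},\qquad e^{\min\{0,\ell_{(k)}-\lambda\}},\qquad\log(1+v),\qquad\psi(v).$$
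They satisfy the size and Lipschitz bounds of Definition 4.2.

To approximate them, round the constant terms and choose an integer $s'$ polynomially larger than the required precision. Cut $\mathbb R^d$ by the hyperplanes on which $\ell_k-\ell_l$ or $\ell_k-\lambda$ equals $0$ or $-s'$. There are polynomially many cells, since $d$ is fixed. On each cell, drop the exponentials below $e^{-s'}$ and replace the others by Taylor polynomials of degree $O(s')$.

The functions $\log(1+v)$ and $\psi(v)$ are holomorphic and bounded by $\mathrm{poly}(K)$ on $|v-K|\le K+\frac12$. Their Taylor polynomials at $K$ of degree $\mathrm{poly}(K+s')$ therefore have error at most $2^{-s'}$ on $|v-K|\le K+\frac14$.

We obtain piecewise polynomial approximations of polynomial size on one hyperplane arrangement. Hence these functions are tame. So are sums of polynomially many products of boundedly many of them, and absolute values of such sums.

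*Part 1.* On the image of $Q$,
$$\pi_kN_k=e^be^{\min\{0,\ell_k-b\}},\qquad\log q=\ell_{(1)}+\log(1+v).$$
Thus $-q\log q$ is a tame function of $Q$, and Theorem 4.3 applies.

A parameter derivative of the entropy equals $-\int(\partial q)(1+\log q)$, where the weights are treated as free variables. Here $\partial q$ is $\pi_kN_k$ times a rational polynomial of degree at most two. Add that polynomial to $Q$ and argue in the same way.

*Part 2.* Let $\lambda_*=\max_w\ell_{(2)}(w)$. By (A.3), $|\lambda_*|\le2^b$, and the maximum is attained at a point of norm $2^{O(b)}$. Also, $\ell_{(2)}\ge\lambda_*-\frac12$ on a ball of volume at least $2^{-b'}$, where $b'=\mathrm{poly}(L)$.

The integral $\int\min\{1,(\ell_{(2)}-\lambda)_+\}\,dw$ vanishes for $\lambda\ge\lambda_*$. It is at least $2^{-b'-1}$ for $\lambda\le\lambda_*-1$. Its integrand is piecewise affine in $Q$ and tame. Computing it to $b'+3$ bits certifies either $\lambda<\lambda_*$ or $\lambda>\lambda_*-1$. Bisection therefore finds an integer $\lambda\in[\lambda_*,\lambda_*+2]$ in polynomial time.

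By (3.1) and the definition of $P_e$,
$$e^{-\lambda}P_e[q]=\int\sum_{k\ge2}e^{\ell_{(k)}-\lambda}\,dw,\qquad e^{-\lambda}\mathcal E[q]=\int\sum_{k\ge2}e^{\ell_{(k)}-\lambda}\big(\psi(v)+\ell_{(1)}-\ell_{(k)}\big)\,dw.$$
The exponents are nonpositive on the image of $Q$, so both integrands are tame functions of $Q$. Both integrals are at least $e^{-5/2}2^{-b'}$. Computing them to $t+b'+O(1)$ bits gives their logarithms to $t$ bits.

*Part 3.* Choose a common $Q$ for the components of $p$ and $q$. Then $|p-q|$ and $p(\log p-\log q)$ are tame functions of $Q$, which gives additive precision.

For relative precision, let both mixtures have at most $K$ components. Two such univariate mixtures with the same first $4K-2$ moments are equal (Moitra and Valiant, 2010). Applying this to all projections shows that, if $p\ne q$, some monomial $G$ of degree at most $4K$ has $\int G(p-q)\ne0$. By Wick's formula, this integral is rational with denominator $2^{\mathrm{poly}(L)}$, and $\int G^2(p+q)\le2^{\mathrm{poly}(L)}$. The inequality
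$$\Big(\int G(p-q)\Big)^2\le\int|p-q|\cdot\int G^2(p+q)$$
gives $\int|p-q|\ge2^{-\mathrm{poly}(L)}$. Pinsker's inequality gives a bound of the same form for the divergence. Polynomially many extra bits now yield the logarithms. ∎

### A.4 Proof of Theorem 4.5

Fix positive $a_1,\dots,a_K$. For $s>0$, let $\nu_s$ be a sum of independent Bernoulli variables with means $1-e^{-sa_k}$. Then
$$\mathbb E(\nu_s-1)_+=\sum_k(1-e^{-sa_k})-\big(1-e^{-s\sum_ka_k}\big).$$
Integration by parts and Frullani's integral give
$$\eta(a)=\int_0^\infty\mathbb E(\nu_s-1)_+\,\frac{ds}{s^2}.\tag{A.4}$$
For $|S|=n\ge2$, define $g_S(a)=\int_0^\infty\prod_{k\in S}(1-e^{-sa_k})\,s^{-2}ds>0$. Then
$$\sum_{|S|=n}g_S(a)=\int_0^\infty\mathbb E\binom{\nu_s}n\frac{ds}{s^2}.\tag{A.5}$$
For integers $\nu\ge1$,
$$\sum_{n=2}^r(-1)^n\binom\nu n=\nu-1+(-1)^r\binom{\nu-1}r.$$
The left side vanishes at $\nu=0$. Hence $\eta=\sum_{|S|\ge2}(-1)^{|S|}g_S$, and the partial sums alternate around $\eta$.

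Next, $g_S=\int_{\mathbb R}\prod_{k\in S}f_k(\tau)\,d\tau$, where $f_k(\tau)=e^{-\tau/n}(1-\exp(-a_ke^\tau))$. Each $f_k$ is a Schwartz function. With $z=1/n+\mathrm iy$, its Fourier transform is
$$\int f_k(\tau)e^{-\mathrm iy\tau}d\tau=a_k^z\int_0^\infty(1-e^{-x})x^{-z-1}dx=-\Gamma(-z)\,a_k^z.$$
The convolution theorem yields
$$(-1)^ng_S(a)=(2\pi)^{1-n}\int_{\mathbb R^{n-1}}\prod_{k\in S}\Gamma(-z_k)\,a_k^{z_k}\,dy.\tag{A.6}$$
Put $a=a(w)$ and integrate over $w$. Fubini's theorem applies because $|\prod a_k^{z_k}|\le q(w)$ and the Gamma factors decay exponentially. Thus $E_S=(-1)^n\int g_S(a(w))\,dw$, and (3.1) completes the proof. ∎

### A.5 Proof of Theorem 4.7

*Part 1.* Take $S=[n]$. We first approximate $E_S$ within $2^{-t}$.

For $a_k\le a_l$ with $k\ne l$, the inequality $1-e^{-x}\le\min\{1,x\}$ gives
$$g_S(a)\le a_k\big(2+\log(a_l/a_k)\big)\le4a_k^{3/4}a_l^{1/4}.$$
The last bound then holds for either ordering. Taking geometric means, we get $g_S(a)\le4\prod a_k^{\theta_k}$ whenever $\theta$ is a convex combination of permutations of $(\frac34,\frac14,0,\dots,0)$. By majorization, this includes every probability vector whose entries are at most $\frac34$.

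Let $h=1/(n(t+2n))$ and $P=2\pi/h$. By Poisson summation, the infinite trapezoidal sum with mesh $h$ for (A.6) equals
$$(-1)^n\sum_{j\in\mathbb Z^{n-1}\times\{0\}}e^{-P\sum_kj_k/n}\,g_S\big(a_1e^{Pj_1},\dots,a_ne^{Pj_n}\big).$$
The term $j=0$ is the exact value. For $j\ne0$, let $j_k$ be a smallest entry and $j_l$ a largest one, and take $\theta=\frac1n\mathbf 1+\frac1{2n}(e_k-e_l)$. The corresponding term is at most
$$4e^{-P\|j\|_\infty/(2n)}\prod_ia_i^{\theta_i}\le4e^{-\pi(t+2n)\|j\|_\infty}q(w).$$
At most $3^{ni}$ vectors have $\|j\|_\infty=i$. After integration in $w$, the terms with $j\ne0$ therefore contribute at most $2^{-t-1}$.

Stirling's formula gives $|\Gamma(-z_k)|=|\Gamma(1-z_k)|/|z_k|\le Cne^{-|y_k|}$ for an absolute constant $C$. Also $|M_S(z)|\le1$. Omitting the nodes with $\max_{k<n}|y_k|>Y$ costs at most $(Cn)^ne^{-Y/2}$. This is at most $2^{-t-1}$ for some $Y=O(t+n\log n)$.

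At most $(2Y/h+1)^{n-1}$ nodes remain. Apply this to every $S$, with $t+K$ in place of $t$.

*Part 2.* If $t\ge K$, use Theorem 4.5. Otherwise, there is a polynomial $\omega$ of degree $O(\sqrt{Kt})$ with $\omega(0)=1$ and $|\omega(\nu)|\le2^{-t}$ for $\nu=1,\dots,K$. This is the small-error approximation of OR due to Buhrman et al. (1999), after symmetrization and normalization. Linear programming finds such a polynomial in time $\mathrm{poly}(K+t)$.

The polynomial $(\nu-1)(1-\omega(\nu))$ vanishes at $0$ and $1$, so it has the form $\sum_{n=2}^rc_n\binom\nu n$. On $\{0,\dots,K\}$ it differs from $(\nu-1)_+$ by at most $2^{-t}(\nu-1)_+$. Substitute this into (A.4) and (A.5), and integrate in $w$.

*Part 3.* We have $\mathcal E[q]\le\log K$, since it is the conditional entropy of the component label. For $t\ge\log K$, apply part 2 with $O(t)$ bits.

For smaller $t$, we avoid the loss of a factor $\log K$ by replacing $\omega$ with $\omega\omega_1$. Here
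$$\omega_1(\nu)=\frac{1-T_J(1-2\nu/K)}{2J^2\nu/K},\qquad J=\lceil\sqrt K\rceil,$$
and $T_J$ is the Chebyshev polynomial. The polynomial $\omega_1$ has degree less than $J$. It satisfies $\omega_1(0)=1$ and $0\le\omega_1(\nu)\le1/\nu$ on $[1,K]$. Use the same construction with $\omega\omega_1^2$. The pointwise error is then at most $2^{-t}\mathbf 1\{\nu\ge2\}/\nu$.

To integrate this error, write $A=\sum_ka_k$, and realize $\nu_s$ as the number of independent exponential clocks of rates $a_k$ that have rung by time $s$. For $s\le1/A$, we have $\mathbb P(\nu_s\ge2)\le(sA)^2/2$. Hence
$$\int_0^\infty\mathbb P(\nu_s\ge2)\,s^{-2}ds\le\tfrac32A.$$
Since $\int A\,dw=1$, the total additive error is at most $\frac32 2^{-t}$. Replace $t$ by $t+2$.

In either case, only subsets of size $r=O(\min\{K,\sqrt{Kt}\})$ are needed. There are at most $K^r$ of them, and each $E_S$ is needed to $\mathrm{poly}(K+t)$ bits. By the proof of part 1, this takes $(K+t)^{O(r)}$ evaluations of $M_S$. Each uses rational linear algebra, polynomial root approximation and elementary functions. Together with its Gamma factors, it takes polynomial time. ∎

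### A.6 Proof of Theorem 4.8

Let $N_0$ be the standard Gaussian density, and let $\mathbb E_0$ denote expectation under it.

**Lemma A.3.** *Let $p$ be a rational Gaussian mixture and $f=p/N_0$. Suppose $D\ge2$ and $\mathbb E_0f^{D+1}\le2^b$. Then $\mathbb E_0f^D$ can be computed to $t$ bits in time $\mathrm{poly}(L+D+b+t)$, using entropy queries on mixtures $(1-\delta)N_0+\delta p$.*

*Proof.* Write $q_\delta=(1-\delta)N_0+\delta p$ and $\phi(x)=x\log x$. Then
$$\mathbb E_0\,\phi\big(1+\delta(f-1)\big)=-H[q_\delta]-\int q_\delta\log N_0,$$
and the last integral is explicit. For all $x\ge-1$,
$$\Big|\phi(1+x)-x-\sum_{j=2}^D\frac{(-x)^j}{j(j-1)}\Big|\le|x|^{D+1}.$$
This follows from the power series when $|x|\le1$, and from Taylor's theorem when $x>1$.

Query $\delta=i\delta_0$ for $i=1,\dots,D$, with error at most $\delta_0^{D+1}$. Interpolation, using also the value zero at $\delta=0$, recovers each $\mathbb E_0(f-1)^j$, $j\le D$, within $2^{b+\mathrm{poly}(D)}\delta_0$. Choose $\delta_0=2^{-b-t-\mathrm{poly}(D)}$ and expand $f^D$ in powers of $f-1$. ∎

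*Part 1.* Take a graph on $[V]$. Let $v_l$ be the $0/1$ vector, indexed by vertices and edges, that marks the vertex $l$ and its incident edges. Then $v_l\cdot v_{l'}=0$ exactly when $l$ and $l'$ are distinct and nonadjacent.

Let $\mu_l$ consist of $j$ copies of $v_l$, and let $p$ be the uniform mixture of the $\mathcal N(\mu_l,I)$. Then
$$V^D\,\mathbb E_0f^D=\sum_{l_1,\dots,l_D}\exp\Big(j\sum_{a<b}v_{l_a}\cdot v_{l_b}\Big)=\sum_{i=0}^{VD^2}C_i\,e^{ji}.$$
The $C_i$ are nonnegative integers, and $C_0/D!$ is the number of independent sets of size $D$.

For $2\le D\le V$ and $1\le j\le VD^2+1$, the same formula gives $\mathbb E_0f^{D+1}\le2^{\mathrm{poly}(V)}$. Lemma A.3 and interpolation at the points $e^j$ recover $C_0$ using polynomially many bits. Counting independent sets is #P-hard (Provan and Ball, 1983).

*Part 2.* Take a graph on $[V]$ and $k\ge2$, and put $D=kV$. By interpolation, find rational polynomials $\lambda$ and $\chi$, of degree at most $D$ in each variable, with the following values for $i,j\in\{0,\dots,D\}$: $\lambda(i)=i!$, and $\chi(i,j)$ is the indicator that $\{i,j\}$ is an edge. For $n=(n_0,\dots,n_k)$, set
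$$P(n)=\prod_{a=0}^k\lambda(n_a)\prod_{1\le a<b\le k}\chi(n_a,n_b).$$
Summing over nonnegative integer vectors with $\sum n_a=D$ gives
$$W:=\sum_n\binom D{n_0,\dots,n_k}P(n)=D!\,k!\cdot\#\{k\text{-cliques}\}.$$

On this set $(n_0+\dots+n_k)/D=1$. Padding with this linear form, we can write each factor of $P$ as a sum of at most $(D+1)^2$ products of exactly $2D$ linear forms. Represent each product by a path whose edge weights are these forms. Join the paths of one factor in parallel, and join the factors in series.

The resulting layered graph has $m=\mathrm{poly}(k,V)$ vertices. Call its end vertices $1$ and $m$, and let $\ell$ be their distance. Its symmetric weighted adjacency matrix has the form $B(n)=\sum_an_aB_a$. A walk of length $\ell$ between the ends must advance at every step. Hence
$$(B(n)^j)_{1m}=0\quad(j<\ell),\qquad(B(n)^\ell)_{1m}=P(n).$$

For a small rational $\varepsilon>0$, define
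$$f_\pm(w)=\sum_{a=0}^k\exp\Big(\frac{w_1\pm w_m}D-\frac\varepsilon2w^\top B_aw\Big),\qquad G=(I+\varepsilon B(n))^{-1}.$$
The multinomial theorem and Gaussian integration give
$$\mathbb E_0f_+^D-\mathbb E_0f_-^D=\sum_n\binom D{n_0,\dots,n_k}\sqrt{\det G}\;e^{(G_{11}+G_{mm})/2}\,2\sinh G_{1m}.$$
By the Neumann series, $G=I+O(\varepsilon)$ and $G_{1m}=(-\varepsilon)^\ell P(n)+O(\varepsilon^{\ell+1})$. The implied constants are at most $2^{\mathrm{poly}(k,V)}$. The difference therefore equals
$$2e(-\varepsilon)^\ell\big(W+O(2^{\mathrm{poly}(k,V)}\varepsilon)\big).$$
For a suitable $\varepsilon=2^{-\mathrm{poly}(k,V)}$, polynomially many bits of the two moments determine the integer $W$.

Up to an explicit normalizing constant, $f_\pm N_0$ is a mixture of $k+1$ Gaussians. Their means are rational, and their covariances $(I+\varepsilon B_a)^{-1}$ are rational and lie between $\frac12I$ and $2I$. The weights are explicit. Rounding them with relative error $\gamma$ changes the $D$-th moment by a factor between $(1-\gamma)^D$ and $(1+\gamma)^D$, so rational weights of polynomial length suffice. The same Gaussian integration bounds the moment of order $D+1$ by $2^{\mathrm{poly}(k,V)}$.

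Lemma A.3 now computes $W$ from entropies of mixtures with $k+2$ components. Counting $k$-cliques is #W[1]-hard (Flum and Grohe, 2004). ∎
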